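# Necessary and Sufficient Domain Conditions in the Moreau–Rockafellar Theorem for Convex Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite atomless measure space, consider finitely many set functions that satisfy the convexity inequality along every Morris sequence. If their domains have the same support, we show that each subgradient of the sum splits into measurable, possibly nonintegrable, subgradients of the summands. We then characterize the intersecting convex domains on which the Moreau–Rockafellar formula always holds with integrable subgradients: they must have the same support and a certain integrability property. Both conditions are automatic under the conventions of Lai and Lin. For such functions the continuity, interior point and common domain hypotheses of their theorem can therefore be deleted, and one summand needs the convexity inequality only along some Morris sequence. The results extend to $\varepsilon$-subdifferentials and conjugates, and yield Kuhn–Tucker and Fritz John type conditions.

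## 1. INTRODUCTION

We work on a finite atomless measure space $(X,\Gamma,\mu)$ with $\mu(X)>0$. For $\mathscr T\subset\Gamma$, consider the problem

(P) Minimize $(F_1(\Omega),\dots,F_n(\Omega))$ subject to $\Omega\in\mathscr T$ and $G_j(\Omega)\le0$, $j=1,\dots,q$.

When the data are convex but not differentiable, optimality conditions for (P) rest on the formula

$$\partial(F_1+\dots+F_n)(\Omega)=\partial F_1(\Omega)+\dots+\partial F_n(\Omega),\tag{1}$$

in which subgradients belong to $L^1$.

Morris [10] defined convexity of set functions by replacing convex combinations with weak\* convergent sequences of sets. Fenchel duality and conjugates for this class were studied in [8, 6], and multipliers and epigraphs by Chou, Hsia and Lee [2, 3]. Lai and Lin [5, Theorem 6 and Corollary 7] stated (1) under three hypotheses: the functions have a common convex domain, the weak\* closure of this domain has a relative interior point, and all the functions but one are $w^*$-continuous. Later work on multiobjective problems includes [4, 7], but we know of no sum rule for this class with weaker hypotheses. For the different class of submodular set functions, Lovász [9, Theorem 5.1] gives a separation theorem with finitely additive separators.

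One point in [5] needs care. Its Definition 2 asks for the convexity inequality along *some* Morris sequence, whereas its Proposition 1 and its treatment of epigraphs use the inequality along *every* one. We call these properties *weak convexity* and *convexity*. If both summands are only weakly convex, [5, Theorem 6] is false (Example 1). We shall require all summands but one to be convex.

Our results are the following.

* If the domains have the same support, every $\varepsilon$-subgradient of a sum of convex set functions splits into measurable $\varepsilon_i$-subgradients of the summands (Theorem 3). One summand may be weakly convex, under a domain condition that is automatic when the domains coincide.
* For given convex domains with a common member, (1) holds for all convex set functions with these domains if and only if the domains have the same support and the integrability property of Definition 3 (Theorem 6).
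* Under the conventions of [5], which put $\varnothing$ in every domain, these conditions always hold. Thus all three hypotheses above can be deleted, and the exact formula for the conjugate of the sum holds as well (Corollary 5).

The main step is Lemma 4, which shows that convexifying the summands separately does not lower the infimum of their sum. It takes the place of the continuous extension used in [5]. After that we use two familiar devices, a perturbation function as in [12] and the Yosida–Hewitt decomposition [13], whose use in convex duality on $L^\infty$ goes back at least to [11].

## 2. DEFINITIONS AND BASIC PROPERTIES FOR SET FUNCTIONS

Sets and functions that agree almost everywhere are identified. We write $\langle u,f\rangle=\int uf\,d\mu$ and $\bar\Gamma=\{u\in L^\infty:0\le u\le1\}$. On $\bar\Gamma$ the weak\* topology is the weak topology of $L^2$. We use two standard facts.

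**(A)** In a Hilbert space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set.

**(B)** If $\theta_1,\dots,\theta_N\ge0$ are simple functions with sum $1$, there are partitions $(U^l_1,\dots,U^l_N)$ of $X$ with $U^l_j\subset\{\theta_j>0\}$ and $\chi_{U_j^l}\xrightarrow{w^*}\theta_j$ as $l\to\infty$.

For (B), take independent random variables $\xi_l$, uniform on $[0,1)$ under $\mu/\mu(X)$, and put $U_j^l=\{\sum_{k<j}\theta_k\le\xi_l<\sum_{k\le j}\theta_k\}$. For fixed $0\le a\le b\le1$, the functions $\chi_{\{a\le\xi_l<b\}}-(b-a)$ are bounded and orthogonal, so they tend weakly to $0$. Apply this on each set where all the $\theta_j$ are constant.

**DEFINITION 1.** Let $A,B\in\Gamma$ and $\lambda\in[0,1]$, and suppose that

$$\chi_{V_m}\xrightarrow{w^*}\lambda\chi_A+(1-\lambda)\chi_B .$$

Then $\{V_m\}$ is a *wide Morris sequence* for $(A,B,\lambda)$ if $A\cap B\subset V_m$ for all $m$, and a *narrow* one if $A\cap B\subset V_m\subset A\cup B$ for all $m$.

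The sequences of [5] are exactly the wide ones. The narrow ones arise when the two oscillating parts are required to lie in $A\setminus B$ and $B\setminus A$. Both kinds exist by (B). **We fix one of the two conventions throughout.** Unless stated otherwise, the results hold for either.

**DEFINITION 2.** Let $F:\Gamma\to\mathbb R\cup\{\infty\}$ have nonempty domain $\operatorname{Dom}F=\{F<\infty\}$. We call $F$ *convex* if, for all $A,B\in\operatorname{Dom}F$ and $\lambda\in[0,1]$,

$$\limsup F(V_m)\le\lambda F(A)+(1-\lambda)F(B)$$

for every Morris sequence for $(A,B,\lambda)$. We call $F$ *weakly convex* if for each such triple this holds for some Morris sequence. A family $\mathscr S\subset\Gamma$ is *(weakly) convex* if its indicator $\Phi_{\mathscr S}$, equal to $0$ on $\mathscr S$ and $\infty$ elsewhere, is so.

Subsequences of Morris sequences are Morris sequences. Hence, in the wide convention, our convex families are those of [5, Definition 1], and our convex functions are those whose epigraphs are convex in the sense of [5, Definition 3]. As in [5], $w^*$-continuity and semicontinuity of a set function refer to sequences in its domain converging to a member of its domain.

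**DEFINITION 3.** For a nonempty family $\mathscr S$, let $\mathscr I(\mathscr S)$ be the ideal of measurable sets covered by finitely many sets $A\triangle B$ with $A,B\in\mathscr S$. Its essential union $Z(\mathscr S)$ is the *support* of $\mathscr S$. We say that $\mathscr S$ has the *integrability property* if every measurable $h:X\to[0,\infty)$ that is integrable over each member of $\mathscr I(\mathscr S)$ is integrable over $Z(\mathscr S)$.

For any fixed $\Omega\in\mathscr S$, the sets $A\triangle\Omega$, $A\in\mathscr S$, already generate $\mathscr I(\mathscr S)$. The support is the union of an increasing sequence from $\mathscr I(\mathscr S)$. The integrability property holds trivially if $Z(\mathscr S)\in\mathscr I(\mathscr S)$. It is the analogue of the positive summability property of ideals on $\mathbb N$ (see [1]).

**DEFINITION 4.** Let $\Omega\in\operatorname{Dom}F$ and $\varepsilon\ge0$. Denote by $\partial^0_\varepsilon F(\Omega)$ the set of measurable $f:X\to\mathbb R$ such that, for every $\Lambda\in\operatorname{Dom}F$, the positive part of $(\chi_\Lambda-\chi_\Omega)f$ is integrable and

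$$\langle\chi_\Lambda-\chi_\Omega,f\rangle\le F(\Lambda)-F(\Omega)+\varepsilon .$$

Put $\partial_\varepsilon F(\Omega)=L^1\cap\partial_\varepsilon^0F(\Omega)$. Both sets are empty for $\Omega\notin\operatorname{Dom}F$, and we omit $\varepsilon$ when it is $0$. The *conjugate* of $F$ is $F^*(f)=\sup_{A\in\Gamma}[\langle\chi_A,f\rangle-F(A)]$, $f\in L^1$.

Thus $\partial F$ is the subdifferential of [5]. For $f\in L^1$ and $\Omega\in\operatorname{Dom}F$,

$$f\in\partial_\varepsilon F(\Omega)\iff F^*(f)+F(\Omega)-\langle\chi_\Omega,f\rangle\le\varepsilon.\tag{2}$$

It is convenient to move a *base point* $\Omega\in\operatorname{Dom}F$ to $\varnothing$. Put

$$\tilde F(D)=F(\Omega\triangle D)-F(\Omega),\qquad s=1-2\chi_\Omega,\qquad\text{so that}\qquad\chi_{\Omega\triangle D}=\chi_\Omega+s\chi_D.\tag{3}$$

Also put $Y=X$ in the narrow convention and $Y=\Omega$ in the wide one.

**LEMMA 1.** *Let $D,D'\in\operatorname{Dom}\tilde F$ and $\lambda\in[0,1]$. Consider sequences with*

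$$\chi_{W_m}\xrightarrow{w^*}\lambda\chi_D+(1-\lambda)\chi_{D'},\qquad W_m\cap Y\subset D\cup D'.$$

(i) *If $F$ is weakly convex, then $\limsup\tilde F(W_m)\le\lambda\tilde F(D)+(1-\lambda)\tilde F(D')$ for some such sequence.*

(ii) *If $F$ is convex and $D\cap D'=\varnothing$, this inequality holds for every such sequence.*

*Proof.* Put $A=\Omega\triangle D$, $B=\Omega\triangle D'$ and $V_m=\Omega\triangle W_m$. By (3), the convergence above is equivalent to that in Definition 1. The narrow condition on $V_m$ says that $D\cap D'\subset W_m\subset D\cup D'$. The wide condition says that $(D\cap D')\setminus\Omega\subset W_m$ and $W_m\cap\Omega\subset D\cup D'$. Both assertions follow. Q.E.D.

The next proposition is the form of [5, Proposition 1] that is valid on all convex domains.

**PROPOSITION 2.** *Let $F$ be convex with domain $\mathscr S$, and let $\Omega\in\mathscr S$.*

(i) *If $B\in\mathscr I(\mathscr S)$, $D_m\subset B$ and $\mu(D_m)\to0$, then $\limsup\tilde F(D_m)\le0$. In particular, $\tilde F\le1$ on all subsets of $B$ of sufficiently small measure.*

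(ii) *In the wide convention, $X\setminus\Omega\in\mathscr I(\mathscr S)$.*

*Proof.* (i) Let $\mathscr J$ be the family of all $B\in\Gamma$ with the asserted property. It is closed under taking subsets. It contains $\operatorname{Dom}\tilde F$, by Lemma 1(ii) for $(B,\varnothing,0)$. It therefore suffices to show that $B_1\cup B_2\in\mathscr J$ for disjoint $B_1,B_2\in\mathscr J$.

If this fails, there are $\eta>0$ and $D_m\subset B_1\cup B_2$ with $\tilde F(D_m)\ge\eta$ and $\sum\mu(D_m)<\infty$. Put $T_l=\bigcup_{m\ge l}D_m$. Since $\mu(T_l)\to0$, we can fix $l$ such that $T_l\cap B_1$ and $T_l\cap B_2$ lie in $\operatorname{Dom}\tilde F$. By (B), choose $W_p\subset T_l$ with $\chi_{W_p}\xrightarrow{w^*}\frac12\chi_{T_l}$. The sets $W_p\cup T_p$, $p\ge l$, lie in $T_l$ and have the same limit. Lemma 1(ii) for $(T_l\cap B_1,T_l\cap B_2,\frac12)$ gives $W_p\cup T_p\in\operatorname{Dom}\tilde F\subset\mathscr J$ for some $p$. This set contains every $D_m$ with $m\ge p$, a contradiction.

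(ii) If $\mu(D_m)\to0$, then $\{\Omega\cup D_m\}$ is a wide Morris sequence for $(\Omega,\Omega,1)$. Hence $\Omega\cup D\in\mathscr S$ whenever $\mu(D)$ is small enough. Since $\mu$ is finite and atomless, $X\setminus\Omega$ is a finite union of such sets $D$. Q.E.D.

## 3. THE MOREAU–ROCKAFELLAR THEOREM

The classical theorem requires all summands but one to be continuous at a common point of the domains. For set functions, conditions on the domains alone are enough.

**THEOREM 3.** *Let $n\ge2$, let $F_1,\dots,F_{n-1}$ be convex, and let $F_n$ be weakly convex. Put $F=\sum F_i$ and $\mathscr S_i=\operatorname{Dom}F_i$. Assume that all the $\mathscr S_i$ have the same support $Z$. If $F_n$ is not convex, assume also that $\mathscr I(\mathscr S_n)\subset\mathscr I(\mathscr S_i)$ for all $i$.*

(a) *For all $\Omega\in\Gamma$ and $\varepsilon\ge0$,*

$$\partial_\varepsilon F(\Omega)=L^1\cap\bigcup_{\varepsilon_i\ge0,\ \sum\varepsilon_i=\varepsilon}\big(\partial^0_{\varepsilon_1}F_1(\Omega)+\dots+\partial^0_{\varepsilon_n}F_n(\Omega)\big).\tag{4}$$

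(b) *If every $\mathscr S_i$ has the integrability property, then $\partial^0$ may be replaced by $\partial$ in (4). In particular, (1) holds for all $\Omega\in\Gamma$. If moreover $\bigcap\mathscr S_i\neq\varnothing$, then for every $f\in L^1$,*

$$F^*(f)=\min\Big\{\sum F_i^*(f_i):\ f_i\in L^1,\ \sum f_i=f\Big\}.\tag{5}$$

When the domains coincide, the domain assumptions of (a) hold automatically. The proof depends on the following lemma.

**LEMMA 4.** *Let $F_1,\dots,F_{n-1}$ be convex and $F_n$ weakly convex, and suppose that their domains have a common member. For each $i$, let $\sum_ja_{ij}\chi_{A_{ij}}$ be a finite convex combination with $A_{ij}\in\operatorname{Dom}F_i$. If these $n$ functions are equal, then*

$$\sum_{i,j}a_{ij}F_i(A_{ij})\ge\gamma:=\inf_{A\in\Gamma}\sum_iF_i(A).$$

*Proof.* We may assume that $\gamma$ is finite. By discarding and splitting terms, we may assume that all $a_{ij}>0$ and that each combination has $N$ terms, where $N$ is a power of $2$. Given $\eta>0$, choose a base point $\Omega$ with $\sum F_i(\Omega)\le\gamma+\eta$. Then $\sum\tilde F_i\ge-\eta$ on $\Gamma$.

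*Step 1.* We claim that, if $M$ is a power of $2$ and $(V_{i1},\dots,V_{iM})$ is a partition of $V\in\Gamma$ for each $i<n$, with empty parts allowed, then

$$\tilde F_n(V)+\sum_{i<n}\sum_{j=1}^M\tilde F_i(V_{ij})\ge-M\eta.\tag{6}$$

This is true for $M=1$. Assume it for $M$, and take partitions of $V$ into $2M$ parts. We may suppose that all terms on the left are finite. Lemma 1(i) for $(V,\varnothing,\frac12)$ gives sets $W_m$ with

$$\chi_{W_m}\xrightarrow{w^*}\tfrac12\chi_V,\qquad W_m\cap Y\subset V,\qquad\limsup\tilde F_n(W_m)\le\tfrac12\tilde F_n(V).$$

For $i<n$, partition $W_m$ into the $M$ sets $W^m_{ij}=W_m\cap(V_{i,2j-1}\cup V_{i,2j})$, adding $W_m\setminus V$ to the first of them. The added set misses $Y$, and its measure tends to $0$. Hence Lemma 1(ii) for $(V_{i,2j-1},V_{i,2j},\frac12)$ gives

$$\limsup_m\tilde F_i(W_{ij}^m)\le\tfrac12\tilde F_i(V_{i,2j-1})+\tfrac12\tilde F_i(V_{i,2j}).$$

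Apply (6) to these partitions of $W_m$, take upper limits and multiply by $2$. This proves (6) for $2M$.

*Step 2.* Put $D_{ij}=\Omega\triangle A_{ij}$. By (3), the function $v=\sum_ja_{ij}\chi_{D_{ij}}$ does not depend on $i$. Let $c=\sum_ja_{nj}\tilde F_n(D_{nj})$ and

$$K=\{(\chi_V,r)\in\bar\Gamma\times\mathbb R:\ V\cap Y\subset\{v>0\},\ \tilde F_n(V)\le r\}.$$

By Lemma 1(i), the weak\* closure of $K$ contains each segment joining two points of $K$. This closure is therefore convex (compare [3]), and so it contains $(v,c)$. Consequently $v$ lies in the weak\* closure of $\{\chi_V:V\in\mathscr V\}$, where

$$\mathscr V=\{V:\ V\cap Y\subset\{v>0\},\ \tilde F_n(V)<c+\eta\}.$$

Let $\mathscr A$ consist of the tuples $(\chi_{V_{ij}})_{i<n,\,j\le N}$ such that $V_{ij}\cap Y\subset D_{ij}$ and all the rows $(V_{i1},\dots,V_{iN})$ partition one and the same member of $\mathscr V$. By (6), every such tuple satisfies

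$$c+\eta+\sum_{i<n}\sum_j\tilde F_i(V_{ij})\ge-N\eta.\tag{7}$$

On $\{v>0\}$ put $\theta_{ij}=a_{ij}\chi_{D_{ij}}/v$. On $\{v=0\}$ put $\theta_{i1}=1$ and $\theta_{ij}=0$ for $j>1$. For each $i<n$, take partitions $(U_{ij}^l)_j$ as in (B).

If $V\in\mathscr V$, then $(\chi_{V\cap U^l_{ij}})\in\mathscr A$. Letting $l\to\infty$ shows that $(\chi_V\theta_{ij})$ lies in the weak\* closure of $\mathscr A$. Letting $\chi_V$ approach $v$ shows the same for $(v\theta_{ij})=(a_{ij}\chi_{D_{ij}})$. By (A), this last tuple is the limit of a sequence $(\chi_{V^m_{ij}})$ from $\mathscr A$. Lemma 1(ii) for $(D_{ij},\varnothing,a_{ij})$ gives

$$\limsup_m\tilde F_i(V_{ij}^m)\le a_{ij}\tilde F_i(D_{ij}).$$

Now (7) yields $\sum_{i,j}a_{ij}\tilde F_i(D_{ij})\ge-(N+1)\eta$. Thus

$$\sum_{i,j}a_{ij}F_i(A_{ij})\ge\sum_iF_i(\Omega)-(N+1)\eta\ge\gamma-(N+1)\eta.$$

Since $N$ does not depend on $\eta$, the lemma follows. Q.E.D.

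*Proof of Theorem 3.* (a) The inclusion $\supset$ follows by adding the defining inequalities. Conversely, let $f\in\partial_\varepsilon F(\Omega)$, so that $\Omega\in\bigcap\mathscr S_i$. Subtracting $A\mapsto\langle\chi_A,f\rangle$ from $F_1$ preserves its convexity and its domain, so we may assume $f=0$. Take $\Omega$ as base point. Then $\sum\tilde F_i\ge-\varepsilon$. Put

$$\mathscr I=\bigcap_i\mathscr I(\mathscr S_i),\qquad\mathscr D_i=\mathscr I\cap\operatorname{Dom}\tilde F_i .$$

Intersecting increasing sequences from the $n$ ideals, we obtain sets $B_l\in\mathscr I$ with $B_l\uparrow Z$.

If $F_i$ is convex, Proposition 2(i) shows that every member of $\mathscr I$ is a finite disjoint union of members of $\mathscr D_i$. If $F_n$ is not convex, then $\mathscr I=\mathscr I(\mathscr S_n)$ and $\mathscr D_n=\operatorname{Dom}\tilde F_n$. In either case, every member of $\mathscr I$ is covered by finitely many members of $\mathscr D_n$.

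*Step 1: finitely additive multipliers.* Let $E$ be the linear span of $\{\chi_B:B\in\mathscr I\}$. Let $C_i\subset E\times\mathbb R$ be the convex hull of $\{(\chi_D,r):D\in\mathscr D_i,\ r\ge\tilde F_i(D)\}$. For $w\in E^{n-1}$ define

$$p(w)=\inf\Big\{\sum_{i=1}^nr_i:\ (u,r_n)\in C_n,\ (u+w_i,r_i)\in C_i\text{ for }i<n\Big\}.$$

The function $p$ is convex. Lemma 4 and (3) give $p(0)\ge-\varepsilon$, and clearly $p(0)\le0$.

Given $w$, choose a nonnegative linear combination $u$ of functions $\chi_D$, $D\in\mathscr D_n$, with $u\ge|w_i|$ for all $i<n$. Each $u+w_i$ is a nonnegative element of $E$, hence a nonnegative combination of functions $\chi_D$, $D\in\mathscr D_i$. Since $\varnothing$ belongs to every $\mathscr D_i$, it follows that $p(tw)<\infty$ for small $t>0$.

Thus $p$ is finite at $0$ and its domain is absorbing. Its directional derivative at $0$ is therefore a finite sublinear functional. The algebraic Hahn–Banach theorem gives linear functionals $\ell_i$ on $E$ with $p(w)\ge-\varepsilon+\sum_{i<n}\ell_i(w_i)$. Writing $\nu_i(D)=\ell_i(\chi_D)$, we obtain

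$$\sum_{i=1}^n\tilde F_i(D_i)\ge-\varepsilon+\sum_{i<n}\big(\nu_i(D_i)-\nu_i(D_n)\big)\qquad(D_i\in\mathscr D_i).\tag{8}$$

*Step 2: removal of the singular parts.* Let $i<n$. Taking the other sets empty in (8) gives $\nu_i\le\tilde F_i+\varepsilon$ on $\mathscr D_i$. Fix $B\in\mathscr I$. By Proposition 2(i), $\nu_i$ is bounded above on the small subsets of $B$, hence on all subsets of $B$. Taking complements in $B$ shows that it is also bounded below.

The Yosida–Hewitt theorem [13] applies to this bounded finitely additive function, which vanishes on null sets. It gives $g\in L^1(B)$ and sets $R_m\subset B$ with $\mu(R_m)\to0$ such that

$$\nu_i(D)=\int_Dg\,d\mu\qquad\text{for }D\subset B\setminus R_m.\tag{9}$$

This property determines $g$, so the densities for different sets $B$ agree on overlaps. The densities on the sets $B_l$ therefore define a measurable function $g_i$, taken to be $0$ off $Z$, which is the density on every $B\in\mathscr I$. Put $g_n=-\sum_{i<n}g_i$.

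Given $D_i\in\mathscr D_i$ for $i=1,\dots,n$, let $B=\bigcup D_i$. Taking finite unions, choose the sets $R_m$ in (9) to serve all $i<n$. For $i<n$ put

$$D_i^m=(D_i\setminus R_m)\cup(D_n\cap R_m).$$

Proposition 2(i), with base point $\Omega\triangle D_i$, gives $\limsup_m\tilde F_i(D_i^m)\le\tilde F_i(D_i)$. In particular $D_i^m\in\mathscr D_i$ for large $m$. Since $D_i^m$ and $D_n$ agree on $R_m$,

$$\nu_i(D_i^m)-\nu_i(D_n)=\langle\chi_{D_i^m}-\chi_{D_n},g_i\rangle\longrightarrow\langle\chi_{D_i}-\chi_{D_n},g_i\rangle .$$

Applying (8) to $D_1^m,\dots,D_{n-1}^m,D_n$ and letting $m\to\infty$, we get

$$\sum_{i=1}^n\big[\langle\chi_{D_i},g_i\rangle-\tilde F_i(D_i)\big]\le\varepsilon.$$

The sets $D_i$ vary independently, and each bracket vanishes at $\varnothing$. Hence there are $\varepsilon_i\ge0$ with sum $\varepsilon$ such that

$$\langle\chi_D,g_i\rangle\le\tilde F_i(D)+\varepsilon_i\qquad(D\in\mathscr D_i).\tag{10}$$

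*Step 3: passage to the whole domain.* We extend (10) to every $D\in\operatorname{Dom}\tilde F_i$. Only the case of convex $F_i$ needs proof. By Proposition 2(i), $D$ splits into finitely many sets $D'$ on all of whose subsets $\tilde F_i\le1$. Apply (10) to $D'\cap B_l\cap\{g_i>0\}$ and let $l\to\infty$. Since $D\subset Z$, this shows that $g_i^+$ is integrable over $D$. Hence

$$\langle\chi_{D\cap B_l},g_i\rangle\to\langle\chi_D,g_i\rangle\in[-\infty,\infty).$$

Proposition 2(i), with base point $\Omega\triangle D$, gives $\limsup_l\tilde F_i(D\cap B_l)\le\tilde F_i(D)$. So (10) applies to $D\cap B_l$ for large $l$, and passes to the limit.

By (3), $f_i=sg_i$ belongs to $\partial^0_{\varepsilon_i}F_i(\Omega)$, and $\sum f_i=0$. This proves (a).

(b) Let $f=\sum f_i\in L^1$ with $f_i\in\partial^0_{\varepsilon_i}F_i(\Omega)$. By Definition 4, $(sf_i)^+$ is integrable over each $\Lambda\triangle\Omega$ with $\Lambda\in\mathscr S_i$. By the integrability property, it is integrable over $Z$. Since

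$$(sf_i)^-\le|f|+\sum_{j\ne i}(sf_j)^+,$$

each $f_i$ is integrable over $Z$. Values off $Z$ play no part in Definition 4, so there we replace $(f_1,\dots,f_n)$ by $(f,0,\dots,0)$. Then all $f_i\in L^1$.

In (5), the inequality $F^*(f)\le\sum F_i^*(f_i)$ holds for every decomposition, which settles the case $F^*(f)=\infty$. Otherwise take $\Omega\in\bigcap\mathscr S_i$ and $\varepsilon=F^*(f)+F(\Omega)-\langle\chi_\Omega,f\rangle$. By (2), $f\in\partial_\varepsilon F(\Omega)$, and the decomposition just obtained satisfies $\sum F_i^*(f_i)\le F^*(f)$. Q.E.D.

The paper [5] uses wide sequences and assumes throughout that set functions vanish at $\varnothing$. In that setting no further condition is needed.

**COROLLARY 5.** *Use the wide convention. Let $F_1,\dots,F_n$ be weakly convex, all but at most one of them convex. Suppose that their domains are convex families containing $\varnothing$, not necessarily equal. Then (1) holds for all $\Omega\in\Gamma$, as do (5) and the $L^1$ form of (4).*

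*Proof.* By Proposition 2(ii), applied to the indicators of the domains, $\mathscr I(\operatorname{Dom}F_i)=\Gamma$ for every $i$. Hence Theorem 3(b) applies. Q.E.D.

*Remark.* The proof of [5, Theorem 6] uses a $w^*$-continuous extension of $F_1$ to the closure of its domain. A weakly convex function on a convex family that has such an extension is convex, since its limit is then the same along all Morris sequences for a given triple. So, under the conventions of [5], Corollary 5 covers every pair to which that argument applies.

We next show that the support and integrability conditions cannot be weakened.

**THEOREM 6.** *Let $n\ge2$, let $\mathscr S_1,\dots,\mathscr S_n$ be convex families, and let $\Omega\in\bigcap\mathscr S_i$. The following are equivalent.*

(i) *The $\mathscr S_i$ have the same support, and each has the integrability property.*

(ii) *Formula (5) holds for all convex $F_i$ with $\operatorname{Dom}F_i=\mathscr S_i$.*

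(iii) *Formula (1) holds at $\Omega$ for all convex $F_i$ with $\operatorname{Dom}F_i=\mathscr S_i$.*

*If (i) fails, then (iii) fails for $w^*$-lower semicontinuous functions, all but at most one of which are $w^*$-continuous. Moreover, (4) holds for all convex functions with these domains if and only if the supports are equal.*

*Proof.* Theorem 3 gives (i)⇒(ii) and the sufficiency in the last assertion. Relation (2) gives (ii)⇒(iii).

Suppose that (i) fails. We prescribe $\tilde F_i(D)$ for $\Omega\triangle D\in\mathscr S_i$, with $F_i(\Omega)=0$ and $F_i=\infty$ off $\mathscr S_i$. Any function not mentioned is $0$ on its domain. If the prescribed formula is the restriction of a $w^*$-continuous convex function on $\bar\Gamma$, then $F_i$ is convex and $w^*$-continuous by (3).

*Case 1: the supports differ.* After renumbering, $T=Z(\mathscr S_1)\setminus Z(\mathscr S_2)$ has positive measure. Put

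$$\tilde F_1(D)=-\mu(D\cap T)^{1/2}.$$

The sum vanishes on its domain, so $0\in\partial(\sum F_i)(\Omega)$. Suppose that $f\in\partial^0F_1(\Omega)$. Choose $B\subset T$ in $\mathscr I(\mathscr S_1)$, of positive measure, on which $|f|$ is bounded by some $M$. By Proposition 2(i), all small $D\subset B$ lie in $\operatorname{Dom}\tilde F_1$, and so satisfy $-M\mu(D)\le-\mu(D)^{1/2}$. This is impossible. Thus $\partial^0F_1(\Omega)$ is empty, and both (1) and (4) fail.

*Case 2: the supports equal $Z$, and $\mathscr S_1$, say, lacks the integrability property.* Take $h\ge0$ integrable over all members of $\mathscr I(\mathscr S_1)$ but not over $Z$. With $X_k=\{k-1\le h<k\}$, put

$$\tilde F_1(D)=\int_Dh\,d\mu,\qquad\tilde F_2(D)=-\sum_{k\ge1}\min\Big\{2^{-k},\int_{D\cap X_k}h\,d\mu\Big\}.$$

The second formula is a uniformly convergent series of $w^*$-continuous convex functions of $\chi_D$. The first is $w^*$-lower semicontinuous, being the supremum of the integrals of $\min(h,k)$.

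To see that $F_1$ is convex, let $\{V_m\}$ be a Morris sequence for $(A,B,\lambda)$ with $A,B\in\mathscr S_1$. All the sets $V_m\triangle\Omega$ lie in $(A\triangle\Omega)\cup(B\triangle\Omega)\cup(X\setminus Y)$. This set belongs to $\mathscr I(\mathscr S_1)$, by Proposition 2(ii) in the wide case, so $h$ is integrable over it. Since $V_m\in\mathscr S_1$ for large $m$, we get $F_1(V_m)\to\lambda F_1(A)+(1-\lambda)F_1(B)$.

We have $\tilde F_1+\tilde F_2\ge0$, so again $0\in\partial(\sum F_i)(\Omega)$. Suppose that $f\in\partial F_2(\Omega)$. For $B\in\mathscr I(\mathscr S_2)$ and all small $D\subset B\cap X_k$, Proposition 2(i) gives

$$\int_Dsf\,d\mu\le\tilde F_2(D)=-\int_Dh\,d\mu.$$

Hence $sf\le-h$ on $Z$, contrary to $f\in L^1$. So $\partial F_2(\Omega)$ is empty, and (1) fails. Q.E.D.

**EXAMPLE 1** (two weakly convex summands cannot be allowed). Let $X=[0,1]^2$ with Lebesgue measure. For $A\in\Gamma$ put $Q(A)=\int_0^1|A_x|^2\,dx$, where $|A_x|$ is the length of the section of $A$ over $x$. Since $|Q(A)-Q(B)|\le2\mu(A\triangle B)$, the function $Q$ is $w^*$-continuous on $\Gamma$.

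Choose vertical cylinders $U_m=H_m\times[0,1]$ with $\chi_{H_m}\xrightarrow{w^*}\lambda$. Then $V_m=(A\cap U_m)\cup(B\setminus U_m)$ is a Morris sequence, and $Q(V_m)\to\lambda Q(A)+(1-\lambda)Q(B)$. So both $Q$ and $-Q$ are weakly convex.

If (1) or (4) held for this pair at $\varnothing$, there would be an $f\in L^1$ with $Q(A)=\int_Af\,d\mu$ for all $A$. But $Q(X)=1$, while $Q=\frac14$ on the upper and on the lower half of the square. This pair satisfies all the hypotheses of [5, Theorem 6] if Definition 2 of that paper is read literally.

**EXAMPLE 2** (an interior point does not replace the integrability property). Let $X=(0,1)$ with Lebesgue measure. The sets that miss some interval $(0,\delta)$ form a family that is convex in the narrow sense and contains $\varnothing$. Their complements form a family that is convex in both senses and does not contain $\varnothing$.

Both families have weak\* closure $\bar\Gamma$, which has an interior point in $L^\infty$. The function $h(x)=1/x$ shows that neither has the integrability property. By Theorem 6, on each family (1) fails for two convex $w^*$-lower semicontinuous functions, one of them $w^*$-continuous.

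## 4. KUHN–TUCKER TYPE CONDITION FOR SET FUNCTIONS

In this section and the next, all objective and constraint functions are convex with a common domain $\mathscr S$. The family $\mathscr T\subset\mathscr S$ is weakly convex, and $Z(\mathscr T)=Z(\mathscr S)$. The case treated in [5] is $\mathscr T=\mathscr S$.

Volume constraints are now also admitted. Take $\mathscr S=\Gamma$ and $\mathscr T=\{A:\mu(A)=a\}$ with $0<a<\mu(X)$. A narrow Morris sequence for $A,B\in\mathscr T$ can be brought into $\mathscr T$ by changes inside $A\triangle B$ whose measure tends to $0$, so $\mathscr T$ is weakly convex. Every small set lies in a difference of two members of $\mathscr T$, so $\mathscr I(\mathscr T)=\Gamma$.

Write $N^0_{\mathscr T}=\partial^0\Phi_{\mathscr T}$ and $N_{\mathscr T}=\partial\Phi_{\mathscr T}$. In sums of subdifferentials, terms with coefficient $0$ are omitted. The separation argument in the next lemma is the usual one (compare [2, 10]).

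**LEMMA 7.** *Let $\Psi_1,\dots,\Psi_r$ be convex with domain $\mathscr S$. Suppose that they are all nonpositive at $\Omega_0\in\mathscr T$, and that at no member of $\mathscr T$ are they all negative. Then there is a nonzero $\beta\in\mathbb R^r_+$ such that $\sum\beta_k\Psi_k\ge0$ on $\mathscr T$, $\beta_k\Psi_k(\Omega_0)=0$ for all $k$, and*

$$0\in\sum_k\beta_k\,\partial^0\Psi_k(\Omega_0)+N^0_{\mathscr T}(\Omega_0).$$

*If $\mathscr T$ has the integrability property, the superscripts $0$ may be deleted.*

*Proof.* Let $C$ be the set of $y\in\mathbb R^r$ for which some $A\in\mathscr T$ satisfies $\Psi_k(A)\le y_k$ for all $k$. Each triple $(A,B,\lambda)$ with $A,B\in\mathscr T$ has a Morris sequence in $\mathscr T$, and every $\Psi_k$ satisfies the convexity inequality along it. Hence $\bar C$ is convex. It misses the open negative orthant, so separation gives a nonzero $\beta\ge0$ with $\sum\beta_k\Psi_k\ge0$ on $\mathscr T$.

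Evaluation at $\Omega_0$ gives $\beta_k\Psi_k(\Omega_0)=0$ for all $k$. Therefore $0\in\partial(\sum_{\beta_k>0}\beta_k\Psi_k+\Phi_{\mathscr T})(\Omega_0)$. Apply Theorem 3 with $\Phi_{\mathscr T}$ as the last summand. If $\mathscr T$ has the integrability property, then so has $\mathscr S$, because $\mathscr I(\mathscr T)\subset\mathscr I(\mathscr S)$ and the supports agree. Q.E.D.

**THEOREM 8.** *Suppose that some member of $\mathscr T$ makes all the $G_j$ negative. A feasible set $\Omega_0$ minimizes $F$ subject to $\Omega\in\mathscr T$ and $G_j(\Omega)\le0$, $j=1,\dots,q$, if and only if there are $\lambda_j\ge0$ with $\lambda_jG_j(\Omega_0)=0$ and*

$$0\in\partial^0F(\Omega_0)+\sum_j\lambda_j\,\partial^0G_j(\Omega_0)+N^0_{\mathscr T}(\Omega_0).$$

*If $\mathscr T$ has the integrability property, the superscripts $0$ may be deleted.*

*Proof.* If $\Omega_0$ is optimal, apply Lemma 7 to $F-F(\Omega_0),G_1,\dots,G_q$. Evaluation at the strictly feasible set shows that the first multiplier is positive, and we divide by it. Conversely, the inclusion implies that $\Omega_0$ minimizes $F+\sum\lambda_jG_j$ on $\mathscr T$. Since $\lambda_jG_j(\Omega_0)=0$, it is optimal. Q.E.D.

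## 5. FRITZ JOHN TYPE CONDITION FOR VECTOR-VALUED MINIMIZATION

We return to (P), under the standing assumptions of Section 4. A feasible set is *weakly Pareto optimal* if no feasible set strictly improves all the objectives. Every Pareto optimal set has this property.

**THEOREM 9.** *Let $\Omega_0$ be weakly Pareto optimal for (P). Then there are $\alpha_i,\lambda_j\ge0$, not all zero, with $\lambda_jG_j(\Omega_0)=0$ and*

$$0\in\sum_i\alpha_i\,\partial^0F_i(\Omega_0)+\sum_j\lambda_j\,\partial^0G_j(\Omega_0)+N^0_{\mathscr T}(\Omega_0).$$

*If $\mathscr T$ has the integrability property, the superscripts $0$ may be deleted. If for each $i$ some $\Omega_i\in\mathscr T$ satisfies $G_j(\Omega_i)<0$ for all $j$ and $F_k(\Omega_i)<F_k(\Omega_0)$ for all $k\ne i$, then one can take all $\alpha_i\ge1$.*

*Proof.* Apply Lemma 7 to the functions $F_i-F_i(\Omega_0)$ and $G_j$. This gives the multipliers, together with

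$$\sum_i\alpha_i\big(F_i-F_i(\Omega_0)\big)+\sum_j\lambda_jG_j\ge0\quad\text{on }\mathscr T.$$

Under the last hypothesis, $\alpha_i=0$ would make the left side negative at $\Omega_i$. So every $\alpha_i$ is positive, and we rescale. Q.E.D.

In the wide convention with $\varnothing\in\mathscr T=\mathscr S$, the integrability property holds by Proposition 2(ii). Theorems 8 and 9 then give [5, Theorems 11 and 12] for convex set functions, without the continuity and interior point hypotheses.

## REFERENCES

1. N. Alon, L. Drewnowski, and T. Łuczak, Stable Kneser hypergraphs and ideals in $\mathbb N$ with the Nikodým property, *Proc. Amer. Math. Soc.* **137** (2009), 467–471.
2. J. H. Chou, W. S. Hsia, and T. Y. Lee, On multiple objective programming problems with set functions, *J. Math. Anal. Appl.* **105** (1985), 383–394.
3. J. H. Chou, W. S. Hsia, and T. Y. Lee, Epigraphs of convex set functions, *J. Math. Anal. Appl.* **118** (1986), 247–254.
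4. I. Kouada, Cone convexity of measured set vector functions and vector optimization, *RAIRO Rech. Opér.* **31** (1997), 211–230.
5. H. C. Lai and L. J. Lin, Moreau–Rockafellar type theorem for convex set functions, *J. Math. Anal. Appl.* **132** (1988), 558–571.
6. H. C. Lai and L. J. Lin, The Fenchel–Moreau theorem for set functions, *Proc. Amer. Math. Soc.* **103** (1988), 85–90.
7. H. C. Lai and J. C. Liu, Multiobjective programming of set functions, *RIMS Kôkyûroku* **985** (1997), 118–131.
8. H. C. Lai, S. S. Yang, and G. R. Hwang, Duality in mathematical programming of set functions: On Fenchel duality theorem, *J. Math. Anal. Appl.* **95** (1983), 223–234.
9. L. Lovász, Submodular setfunctions on sigma-algebras, version 2, arXiv:2302.04704 (2023).
10. R. J. T. Morris, Optimal constrained selection of a measurable subset, *J. Math. Anal. Appl.* **70** (1979), 546–562.
11. R. T. Rockafellar, Integrals which are convex functionals, II, *Pacific J. Math.* **39** (1971), 439–469.
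12. R. T. Rockafellar, "Conjugate Duality and Optimization," SIAM, Philadelphia, 1974.
13. K. Yosida and E. Hewitt, Finitely additive measures, *Trans. Amer. Math. Soc.* **72** (1952), 46–66.
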